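\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eu}{\mathrm{e}}

\title{A Square-Root Law for Periodic Lock Timetables\\ in Waterway Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic lock timetable lets skippers plan their voyages, but it cannot react to the vessels that actually arrive. At a single lock with a large chamber, this costs a vessel at most two lockage times. Along a route through many locks the losses can add up. We determine how far coordination between the locks can prevent this.

We consider networks with $m$ locks of unlimited capacity and arbitrary deterministic sailing times, in which vessels follow shortest routes with consistent tie-breaking. Time is measured in units of the longest lockage. We show that every such network has a periodic timetable under which every vessel waits $O(\sqrt m)$ in total, whatever its origin, destination and departure time. The timetable has period $O(m^{5/2})$ and is computed in expected polynomial time without traffic data. The bound is tight. On an explicit canal, two periodic streams have mean waiting time $\Omega(\sqrt m)$ under every schedule, periodic or not, and $\Omega(m)$ if all locks alternate without pause.

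On tree-shaped networks, a single random periodic timetable gives every vessel an expected waiting time of $O(\sqrt\ell)$, where $\ell$ is the number of locks on its own route. For periodic streams and finite chambers that hold the traffic of $\tau\ge 64$ time units, we obtain the bound $O(\sqrt m+\ell/\tau)$, and we show that linear growth in the number of locks is unavoidable for every fixed $\tau$.
\end{abstract}

\section{Introduction}
Moving freight from road to water requires travel times that shippers can rely on, and locks are a main obstacle. A lock serves one direction at a time, so a vessel that arrives at the wrong moment has to wait for the chamber to return. Golak, Grigoriev, van Lent and van der Zanden~\cite{golak2025} propose to operate locks by periodic timetables, which can be published in advance. As real traffic is irregular, a timetable causes additional waiting, and their aim is to estimate this cost. They study one lock of unlimited capacity. In their experiments on recorded arrivals, plain alternation between the two directions beats the timetables that are optimised for a fitted periodic pattern.

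At one such lock the cost is bounded, because alternation serves every vessel within two lockage times. A voyage, however, passes many locks, and planning it in advance requires a timetable for the whole waterway. The locks could be timed so that one direction never stops, but the opposing vessels need the same chambers, and so do the vessels that join at junctions.

In this work, we ask what a periodic timetable costs in a network of $m$ locks. Running every lock on its own gives a waiting time of $O(m)$ lockage times per vessel. We show that the right worst-case answer is $\Theta(\sqrt m)$.

\paragraph{Related Literature.}
Most research on locks takes a list of vessels as given. Passchyn et al.~\cite{lockmaster} minimise the total waiting time at one lock in polynomial time, and Golak et al.~\cite{golak2025} treat one lock with periodic streams. Passchyn and Spieksma~\cite{sequence} show that scheduling locks in sequence is strongly NP-hard. Disser, Klimm and L\"ubbecke~\cite{disser} prove NP-hardness for a related model of two-way traffic on a path. Systems of locks have been approached by integer programming, see Passchyn, Briskorn and Spieksma~\cite{emission}, and by local search, see Golak, Defryn and Grigoriev~\cite{golak2022}. We know of no earlier general bound on the waiting time that is sublinear in the number of locks, even on a path.

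Periodic coordination has been studied for other modes of transport. Serafini and Ukovich~\cite{pesp} give the standard model for periodic timetabling. Newell~\cite{newell} and Panaggio et al.~\cite{panaggio} analyse the competition between the two directions on a street with traffic lights. Mertzios et al.~\cite{mertzios} choose one departure per period on each edge of a graph so as to keep all journeys fast. There the period is prescribed and the two directions of an edge do not compete.

Several of our tools have earlier sources. Combining random delays with the local lemma is due to Leighton, Maggs and Rao~\cite{lmr}. We count chains of conflicts as in the first-moment bound for longest increasing subsequences, see Hammersley~\cite{hammersley}, and we layer them as in Mirsky's theorem~\cite{mirsky}. Our decomposition of a network combines the heavy edges of Sleator and Tarjan~\cite{sleator} with a local search that Aziz et al.~\cite{aziz} use for committee elections. The closest earlier decomposition is due to Ashvinkumar et al.~\cite{hopsets}. They cut a consistent path system on $n$ vertices into disjoint segments, such that each path meets $O(\sqrt n\log n)$ of them. We need to bound the sum of the square roots of the segment lengths, and to do so without a logarithm.

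\paragraph{Our Results.}
Throughout, sailing times are deterministic and every lockage takes at most one time unit. Routes are \emph{consistent}, which means that two routes never separate and meet again. Shortest routes with a suitable tie-breaking rule have this property. As in~\cite{golak2025}, chambers have unlimited capacity unless we state otherwise.

Our main result is that every network with $m$ locks has a periodic timetable under which every vessel waits $O(\sqrt m)$ in total (Theorem~\ref{thm:main}). The timetable is independent of the traffic and is found in expected polynomial time. We match this with an explicit canal of identical locks, on which two periodic streams have mean waiting time $\Omega(\sqrt m)$ under every schedule (Theorem~\ref{thm:lower}). Hence the worst-case \emph{price of periodicity}, the additional waiting per vessel caused by fixing a timetable, is $\Theta(\sqrt m)$. Moreover, full knowledge of the traffic and the freedom to be aperiodic improve the worst-case waiting time by at most a constant factor. On the same canal, alternation without pauses causes a mean waiting time of $\Omega(m)$ for every choice of offsets (Theorem~\ref{thm:alternating}). The policy that performs best in the single-lock experiments of~\cite{golak2025} can thus lose a factor of order $\sqrt m$ on a waterway.

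We extend the law in two directions. If the network is a tree, one random periodic timetable serves routes of all lengths at once: a vessel passing $\ell$ locks waits $O(\sqrt\ell)$ in expectation, which is tight, and always $O(\sqrt\ell+\log m)$ (Theorem~\ref{thm:river}). If the vessels come in periodic streams and each chamber holds what the streams can bring in $\tau\ge64$ time units, a waiting time of $O(\sqrt m+\ell/\tau)$ is achievable in every network (Theorem~\ref{thm:capacity}). A lower bound of $\Omega(m/\tau^5)$ shows that a linear term is needed (Theorem~\ref{thm:caplower}). We do not determine the exact dependence on $\tau$, and we do not optimise constants.

\medskip
Section~\ref{sec:canal} introduces the model and treats a single canal. Section~\ref{sec:network} proves the main result and its version for finite chambers. Section~\ref{sec:river} deals with trees, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusions} lists open problems.

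\paragraph{Preliminaries.}
We write $\eu$ for Euler's number and $H_j=1+1/2+\dots+1/j$, with $H_0=0$. The number of nondecreasing sequences of length $q$ in an ordered set of $n$ elements is
\begin{equation}\label{eq:count}
\binom{n+q-1}{q}\le\Bigl(\frac{\eu(n+q)}{q}\Bigr)^{q}.
\end{equation}
The only external result we need is the algorithmic local lemma of Moser and Tardos~\cite{moser}. Consider finitely many events that are determined by finitely many independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $d\ge1$ other events, where $\eu p(d+1)\le1$. As long as some event occurs, resample its variables. Then the expected number of resampling steps until no event occurs is at most the number of events.

\section{Computing a periodic timetable for a canal}\label{sec:canal}
We define the problem in Section~\ref{sec:def}. In Section~\ref{sec:slots}, we describe the conflicts between the two directions by a grid. Section~\ref{sec:alg1} uses the grid to construct a timetable for a canal.

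\subsection{Problem definition}\label{sec:def}
A \emph{network} is an undirected graph whose edges have nonnegative rational sailing times. Among the edges there are $m\ge1$ \emph{locks}. The sailing time $p_e$ of a lock $e$ is its \emph{lockage time}, and we assume $0<p_e\le1$. A \emph{lockage} of $e$ lasts $p_e$ and carries any set of waiting vessels, possibly none, from one end of $e$ to the other. The lockages of a lock alternate in direction and do not overlap, and the lock may pause between them. Outside the chambers, vessels may wait, slow down and pass each other freely. For one lock and integer times, this is the model of~\cite{golak2025}. We call the network a \emph{canal} if it is a path and a \emph{river system} if it is a tree.

The input also contains a nonempty list of \emph{routes}. These are simple paths that can be sailed in both directions. We assume that they are \emph{consistent}: the intersection of any two routes is empty or a single path. All paths of a tree are consistent. So are the shortest paths of any network, if ties are broken by a generic perturbation of the sailing times.

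A \emph{vessel} has a route, a direction and a real release time. Its \emph{waiting time} is the time from its release to its arrival, minus the sailing time of its route, which includes the lockage times. A \emph{stream} with periodicity $\lambda$ and offset $\mu$ releases vessels on a fixed route and in a fixed direction at the times $\mu+j\lambda$, $j=0,1,\dots$

A \emph{schedule} specifies the lockages and the movements of a given set of vessels. A \emph{timetable} specifies only the lockages, for all times. It has \emph{period} $P$ if it is invariant under a time shift by $P$. Unless we state otherwise, a vessel takes the first available lockage at every lock. No other use of the timetable brings it anywhere earlier. To bound its waiting time, it therefore suffices to exhibit one good sequence of lockages.

For a timetable and a finite set of vessels, consider the mean waiting time under the timetable minus the minimum mean waiting time over all schedules. Take the supremum over all sets of vessels, and then the infimum over all periodic timetables. We call the result the \emph{price of periodicity} of the network.

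\subsection{Characterizing conflicts}\label{sec:slots}
Consider a river system with a root vertex. For a canal, the root is one of its ends. We call the direction away from the root \emph{upstream} and denote it by $\delta=+1$. The \emph{downstream} direction is $\delta=-1$. For locks $e$ and $f$, we write $e\preceq f$ if $e=f$ or $e$ lies between the root and $f$. A \emph{run} is a sequence of consecutive locks on a path from the root. Let $x_e$ be the sailing time from the root to the middle of $e$.

We fix the parameters
\[
r^*=\lceil\log_4 m\rceil,\qquad T^*=2^{r^*+8},\qquad N=20m^2T^*.
\]
Our timetables have period $\sigma N=O(m^{5/2})$ for some $\sigma\in[2,4]$. The first lemma chooses $\sigma$ so that no round-trip time between two locks is close to a positive multiple of the period.

\begin{lemma}\label{lem:sigma}
Given at most $m^2/2$ nonnegative rationals $y$, one can find in expected polynomial time a rational $\sigma\in[2,4]$ such that each of them satisfies
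\begin{equation}\label{eq:admissible}
|2y/\sigma-jN|\ge 2T^*\qquad\text{for all integers } j\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y$ be a positive integer that is at least every given $y$. Draw $i$ uniformly from $\{Y,\dots,2Y\}$ and put $\sigma=4Y/i$. If $y<N/2$, then~\eqref{eq:admissible} holds for every $i$. Otherwise, only integers $j\le(y+2T^*)/N\le2y/N$ can violate it. The possible values of $2y/\sigma$ are $y/(2Y)$ apart, so each $j$ excludes at most $8YT^*/y+1\le10YT^*/y$ values of $i$. Hence $y$ excludes at most $20YT^*/N=Y/m^2$ values. A draw succeeds with probability at least $1/2$, and success is easy to test.
\end{proof}

We call $\sigma$ \emph{admissible} if~\eqref{eq:admissible} holds for $y=x_f-x_e$ whenever $e\preceq f$. The case $e=f$ is automatic. From now on, $\sigma$ is admissible.

For a direction $\delta$, a lock $e$ and an integer $t$, the \emph{slot} $(\delta,e,t)$ is the lockage of $e$ in direction $\delta$ whose midpoint in time is $\delta(\sigma t+x_e)$. We call $t$ its \emph{row}. Downstream rows are numbered backwards in time, which makes the two directions symmetric. Put $s_e=\lfloor2x_e/\sigma+1/2\rfloor$. We say that the slots $(\delta,e,t)$ and $(-\delta,e,-t-s_e)$ are \emph{opposite}.

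\begin{lemma}\label{lem:complete}
Consider a set of slots that contains no opposite pair and is invariant under shifting all rows by $N$. It extends to a timetable of period $\sigma N$ in which a vessel waits less than $6$ at each lock. In other words, opposite slots are the only conflicts.
\end{lemma}
\begin{proof}
Fix a lock $e$. If it has no slot in the set, give it one slot per period. The midpoints of two distinct slots of the same direction differ by at least $\sigma\ge2$. The midpoints of $(\delta,e,t)$ and $(-\delta,e,t')$ differ by $\sigma|t+t'+2x_e/\sigma|$, which is at least $\sigma/2\ge1$ unless the slots are opposite.

Let $a<b$ be consecutive midpoints. Take the largest integer $j\ge0$ with $a+j\le b-1$ that is odd if the two slots have the same direction and even otherwise. Insert lockages of alternating directions with midpoints $a+1,\dots,a+j$. Now all lockages alternate, and consecutive midpoints are at least $1\ge p_e$ and less than $3$ apart.
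\end{proof}

Let $T\le T^*$ be a power of two. A \emph{window} of length $T$ is a set of rows $\{jT,\dots,jT+T-1\}$ with $j\in\mathbb Z$. A \emph{convoy} of direction $\delta$ is a map $\gamma$ from a set of locks into one window, such that $\gamma(e)\le\gamma(f)$ whenever $e\preceq f$. It \emph{occupies} the slots $(\delta,e,\gamma(e)+jN)$ for all $j\in\mathbb Z$, and it \emph{blocks} their opposite slots. Accordingly, we identify windows that differ by a multiple of $N$.

\begin{lemma}\label{lem:ride}
Fix a window length $T$, and consider a vessel that sails a run in direction $\delta$. Its arrival time at the run determines a window of length $T$ with the following property. If the timetable contains the slots of a convoy of direction $\delta$ in this window that is defined on the whole run, then the vessel waits less than $8T$ on the run.
\end{lemma}
\begin{proof}
When the vessel is at distance $x$ from the root at time $a$, put $\theta=(a-\delta x)/\sigma$. This quantity is constant while the vessel sails, and it grows at rate $1/\sigma$ while the vessel waits. Using a slot in row $t$ means passing the lock with $\theta=\delta t$. Let $\theta_0$ be the initial value. Choose a window all of whose rows satisfy $\theta_0\le\delta t<\theta_0+2T$. For a convoy $\gamma$ in this window, $\delta\gamma(e)$ is nondecreasing in the order in which the vessel visits the locks. So the vessel can use all these slots, and it waits less than $2\sigma T\le8T$.
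\end{proof}

A \emph{chain} is a sequence of slots $(\delta,e_1,t_1),\dots,(\delta,e_q,t_q)$ with $e_1\preceq\dots\preceq e_q$ and with rows $t_1<\dots<t_q$ in one window. The next lemma is the source of independence in our constructions.

\begin{lemma}\label{lem:once}
A convoy blocks at most one slot of any chain.
\end{lemma}
\begin{proof}
Suppose that $\gamma$ blocks the slots $(\delta,e,t)$ and $(\delta,f,t')$ of a chain, where $e\preceq f$ and $t<t'$. Then $N$ divides both $t+\gamma(e)+s_e$ and $t'+\gamma(f)+s_f$, and hence it divides
\[
(t'-t)+(\gamma(f)-\gamma(e))+(s_f-s_e).
\]
The first term is positive and the other two are nonnegative. The first two terms are each at most $T^*-1$, and the third differs from $2(x_f-x_e)/\sigma$ by less than $1$. This contradicts~\eqref{eq:admissible}.
\end{proof}

\subsection{Algorithm}\label{sec:alg1}
An aperiodic random timetable already shows where the square root comes from. On a canal with $n$ locks, take $\sigma=2$ and operate each downstream row at all locks, independently with probability $\beta$. Operate all upstream slots that are not opposite to these. A downstream vessel waits less than $2+2(1-\beta)/\beta$ in expectation, all of it at its first lock. An upstream vessel examines the downstream rows in monotone order, so it waits less than $2+2n\beta/(1-\beta)$ in expectation. For $\beta=1/(1+\sqrt n)$, both bounds equal $2\sqrt n+2$. We now obtain a periodic timetable and a bound for every vessel.

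Consider a canal with $n\le m$ locks, and let $T$ be the power of two with $4\sqrt n<T\le8\sqrt n$. Note that $8\le T\le T^*$. In each of the $N/T$ windows of length $T$, draw a row uniformly and independently, and let a downstream convoy use this row at all locks. Then try to construct an upstream convoy in each window. Start at the first lock and in the first row of the window. If the current slot is blocked, move to the next row. Otherwise, occupy it and move to the next lock. The window \emph{fails} if we run out of rows. As long as some window fails, redraw the downstream convoys that could block one of its slots. Finally, complete the convoys to a timetable by Lemma~\ref{lem:complete}. We call this procedure Algorithm~1.

\begin{theorem}\label{thm:canal}
For a canal with $n\le m$ locks and an admissible $\sigma$, Algorithm~1 computes in expected polynomial time a timetable of period $\sigma N$. Every vessel waits less than $64\sqrt n$ on any run, in either direction, and less than $6$ at each lock.
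\end{theorem}
\begin{proof}
\emph{Time complexity.} If a window fails, the construction has met a blocked slot in each of its rows, and these slots form a chain of length $T$. Fix such a chain. Each of its slots is blocked only if one particular random row takes one particular value. By Lemma~\ref{lem:once}, the whole chain can be blocked only if these $T$ random variables are distinct. It is therefore blocked with probability at most $T^{-T}$. By~\eqref{eq:count}, a window fails with probability at most
\[
\Bigl(\frac{\eu(n+T)}{T^2}\Bigr)^{T}\le\Bigl(\frac{3\eu}{16}\Bigr)^{T}.
\]
The failure of a window depends on at most two random rows per lock, and each random row affects at most two windows per lock. So a failure event shares variables with at most $4n^2-1$ others. We have
\[
\eu\cdot4n^2\cdot(3\eu/16)^T\le4\eu\,(T/4)^4(3\eu/16)^T<1,
\]
since the middle expression is below $0.8$ at $T=8$ and decreases from there. By the local lemma, the expected number of redrawing steps is at most $N/T$.

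\medskip\noindent
\emph{Correctness.} At termination, no two occupied slots are opposite, and every window contains a convoy of each direction that is defined on all locks. Lemmas~\ref{lem:complete} and~\ref{lem:ride} give the bounds, as $8T\le64\sqrt n$.
\end{proof}

\section{Computing a periodic timetable for a network}\label{sec:network}
We divide the locks of a network into canals and apply Algorithm~1 to each of them. Whenever a vessel enters one of these canals, it pays up to a constant times the square root of the canal's size. Section~\ref{sec:blocks} constructs a division in which these payments sum to $O(\sqrt m)$ on every route. Section~\ref{sec:alg2} derives the main theorem, and Section~\ref{sec:capacity} treats finite chambers.

\subsection{Dividing the network into blocks}\label{sec:blocks}
We write $e\in R$ if the lock $e$ lies on the route $R$. A \emph{block} $B$ is a sequence of distinct locks together with a walk that passes through these locks in order and through no others. We write $|B|$ for its number of locks. Vessels interact only at locks, so a block can be treated as a canal with the sailing times of its walk. Given a partition of the locks into blocks, a \emph{leg} of a route is a maximal sequence of consecutive locks along which the route follows one block, in either direction. We denote the block of a leg $L$ by $B(L)$.

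We first select a sample of routes that will serve as artificial traffic.

\begin{lemma}\label{lem:sample}
One can compute in polynomial time routes $Q_1,\dots,Q_m$, not necessarily distinct, with the following property. If $\nu(e)$ is the number of indices $j$ with $e\in Q_j$, then every route $R$ satisfies
\[
\sum_{e\in R}\frac1{\nu(e)+1}\le2.
\]
\end{lemma}
\begin{proof}
Start with any $m$ routes, and consider the potential $\sum_eH_{\nu(e)}$. Suppose that $R$ violates the inequality. Removing $Q_j$ lowers the potential by $\sum_{e\in Q_j}1/\nu(e)$. These $m$ numbers sum to at most $m$, so one of them is at most $1$. Remove the corresponding route and add $R$. The addition raises the potential by more than $2$, so the exchange gains more than $1$. The potential lies between $0$ and $mH_m$, which bounds the number of exchanges.
\end{proof}

\begin{lemma}\label{lem:blocks}
For consistent routes, one can compute in polynomial time a partition of the locks into blocks such that every route $R$ satisfies
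\[
\sum_{L\text{ leg of }R}\sqrt{|B(L)|}\le20\sqrt m.
\]
\end{lemma}
\begin{proof}
Take the routes of Lemma~\ref{lem:sample} and put $h(e)=(\nu(e)+1)/\sqrt m$. Let $\nu(e,f)$ be the number of routes $Q_j$ that contain both $e$ and $f$.

\medskip\noindent
\emph{Construction.} Suppose that $e$ and $f$ are consecutive locks on some route. By consistency, they are consecutive on every route that contains both, and all these routes join them by the same path. We \emph{link} $e$ and $f$ by this path if
\[
\nu(e,f)>\tfrac12\max\{\nu(e),\nu(f)\}.
\]
A route through $e$ has at most one next lock beyond each end of $e$. Hence each end of $e$ has at most one link. The links thus arrange the locks in disjoint paths and cycles. Open each cycle by cutting one link.

Scan each resulting path from one end, starting a block with its first lock. Append the next lock $f$ to the current block $B$ if $h(e)\ge\sqrt{|B|+1}$ for all $e\in B\cup\{f\}$. Otherwise, we say that $B$ \emph{refuses} $f$, and $f$ starts a new block. Every block then satisfies
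\begin{equation}\label{eq:size}
\sqrt{|B|}\le\max\{1,h(e)\}\le h(e)+1/h(e)\qquad\text{for all } e\in B.
\end{equation}

\medskip\noindent
\emph{Three estimates.} Fix a route $R$. Lemma~\ref{lem:sample} gives
\begin{equation}\label{eq:inverse}
\sum_{e\in R}1/h(e)\le2\sqrt m.
\end{equation}
For consecutive locks $e,f$ of $R$, let $D(e,f)$ be the number of routes $Q_j$ that contain exactly one of them. Each $Q_j$ joins and leaves $R$ at most once, so the numbers $D(e,f)$ sum to at most $2m$. Since $|\nu(e)-\nu(f)|\le D(e,f)$, we get
\begin{equation}\label{eq:variation}
\sum_{e,f\text{ consecutive on }R}|h(e)-h(f)|\le2\sqrt m.
\end{equation}
Split $R$ into \emph{pieces} at all consecutive pairs that are not linked. Here the links that were cut still count as links. An unlinked pair satisfies
\[
\nu(e,f)\le\max\{\nu(e),\nu(f)\}-\nu(e,f)\le D(e,f).
\]
The number of pieces that $Q_j$ meets is at most one more than the number of these unlinked pairs that it contains. Summing over $j$, we find that $\sum_S\max_{e\in S}\nu(e)\le m+2m$, where $S$ ranges over the pieces. There are at most $m$ pieces, and therefore
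\begin{equation}\label{eq:pieces}
\sum_S\max_{e\in S}h(e)\le4\sqrt m.
\end{equation}

\medskip\noindent
\emph{Summing over the legs.} Each piece is a union of legs, which we read in the order of the scan. Call a leg \emph{exceptional} if it is the first or the last of its piece, or if it ends at a cut link. A piece has at most three exceptional legs. By~\eqref{eq:size}, an exceptional leg $L$ in the piece $S$ satisfies
\[
\sqrt{|B(L)|}\le\max_{e\in S}h(e)+\sum_{e\in L}1/h(e).
\]
Every other leg is a whole block $B$, followed in its piece by a lock $f$ that $B$ refused. Put $b=|B|$. Some lock of $B\cup\{f\}$ has $h<\sqrt{b+1}$. If some lock of $B$ has $h\ge2\sqrt{b+1}$, then the consecutive pairs in $B\cup\{f\}$ contribute at least $\sqrt b$ to~\eqref{eq:variation}, and different legs use different pairs. If no lock of $B$ does, then
\[
\sum_{e\in B}\frac1{h(e)}\ge\frac{b}{2\sqrt{b+1}}\ge\frac{\sqrt b}{3}.
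\]
So the sum over all legs is at most three times~\eqref{eq:pieces}, plus~\eqref{eq:variation}, plus three times~\eqref{eq:inverse}. This is at most $(12+2+6)\sqrt m$.
\end{proof}

\subsection{Algorithm}\label{sec:alg2}
Algorithm~2 first computes the blocks of Lemma~\ref{lem:blocks}. Fewer than $m^2/2$ pairs of distinct locks share a block, so Lemma~\ref{lem:sigma} provides one value $\sigma$ that is admissible for all blocks. The algorithm then applies Algorithm~1 to every block, with the same $\sigma$ and $N$.

\begin{theorem}\label{thm:main}
Consider a network with consistent routes and $m$ locks of unlimited capacity and lockage time at most $1$. Algorithm~2 computes in expected polynomial time a timetable of period $O(m^{5/2})$ under which every vessel, whatever its route, direction and release time, waits at most
\[
\min\{6\ell,\ 1280\sqrt m\},
\]
where $\ell$ is the number of locks on its route.
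\end{theorem}
\begin{proof}
\emph{Time complexity.} This follows from Lemmas~\ref{lem:sigma} and~\ref{lem:blocks} and Theorem~\ref{thm:canal}.

\medskip\noindent
\emph{Correctness.} Each lock belongs to exactly one block, so the timetables of the blocks form a timetable of period $\sigma N$. A vessel waits less than $6$ at each lock. On a leg $L$, it waits less than $64\sqrt{|B(L)|}$, no matter when it arrives there. Lemma~\ref{lem:blocks} bounds the sum by $64\cdot20\sqrt m$.
\end{proof}

Some assumption on the routes is needed. Place $m$ locks with lockage time $1$ in a row, join consecutive locks by two parallel waterways with sailing times $1$ and $2$, and allow all paths as routes. Lockages of one direction are at least $2$ apart. So at every step, one of the two waterways leads to a wait of at least $1$, and every timetable has a route with waiting time at least $m-1$.

\subsection{Limited capacity}\label{sec:capacity}
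Now let the traffic consist of finitely many streams. Stream $i$ has periodicity $\lambda_i$, and its vessels have size $w_i$. A lockage of $e$ can carry vessels of total size at most $c_e$. We say that the chambers \emph{hold the traffic of $\tau$ time units} if, for each lock $e$ and each direction,
\[
\sum_i w_i\lceil\tau/\lambda_i\rceil\le c_e,
\]
where the sum ranges over the streams that pass $e$ in this direction. To keep the vessels from bunching, we hold early vessels back, as in jitter control for packet networks~\cite{jitter}.

\begin{theorem}\label{thm:capacity}
Consider periodic streams in a network with consistent routes and $m$ locks of lockage time at most $1$, whose chambers hold the traffic of $\tau\ge64$ time units. There is a schedule that respects the capacities and in which every vessel passing $\ell$ locks waits $O(\sqrt m+\ell/\tau)$. Its lockages follow a timetable of period $O(m^{5/2})$, which is computed in expected polynomial time from the network, the routes and $\tau$ alone.
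\end{theorem}
\begin{proof}
Put $b=\lfloor\tau/64\rfloor$. In Algorithm~2, cut every block $B$ with $|B|>b^2$ into consecutive blocks of $b^2$ locks, the last of which may be shorter. A leg with $\ell'$ locks in $B$ turns into at most $\ell'/b^2+2$ legs. They contribute at most $\ell'/b+2\sqrt{|B|}$ to the sum in Lemma~\ref{lem:blocks}. For a route with $\ell$ locks, this sum is now at most $40\sqrt m+\ell/b$.

Give each leg $L$ the budget $64\sqrt{|B(L)|}\le\tau$. Hold each vessel in front of each leg until its waiting time equals the sum of the budgets of its earlier legs. Within the leg, it takes the first available lockages, and by Theorem~\ref{thm:canal} it waits less than the budget. Its total waiting time is thus at most $64(40\sqrt m+\ell/b)$.

It remains to check the capacities. For a fixed stream $i$ and a fixed lock, the time from the release of a vessel to the start of its lockage lies in a fixed half-open interval of length $\tau$. Hence one lockage carries at most $\lceil\tau/\lambda_i\rceil$ vessels of stream $i$.
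\end{proof}

\section{Serving short and long routes on a river system}\label{sec:river}
We return to unlimited capacity. For a route with $\ell\le\sqrt m$ locks, Theorem~\ref{thm:main} gives only the bound $O(\ell)$. On a river system, we obtain the square root for all $\ell$ at once by superimposing convoys of different frequencies. Rare convoys run over long distances and have priority over frequent ones.

\subsection{Constructing convoys on many levels}
The greedy rule of Algorithm~1 is not suitable here. It can push many starting rows onto the same slot, and then the next level no longer faces random obstacles. We instead construct many disjoint convoys in each window and draw one of them.

The \emph{depth} of a lock is the number of other locks between it and the root. For each \emph{level} $r\in\{0,\dots,r^*\}$, put $T_r=2^{r+8}$. A \emph{zone} of level $r$ consists of all locks with depth in $[j4^r,(j+1)4^r)$, for some integer $j$. The \emph{prefix} of $e$ at level $r$ is the run of all locks $e'\preceq e$ in the zone of $e$. It has at most $4^r$ locks. A \emph{box} consists of a level $r$, a direction, a zone of level $r$ and a window of length $T_r$.

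We process the boxes one at a time, in a fixed order of nonincreasing level, and add one convoy per box. Consider a box of level $r$ and direction $\delta$, whose window starts in row $t_0$. Call a slot blocked if an earlier convoy blocks it. For a lock $e$ of the zone and a row $t$ of the window, let $F(e,t)$ be the maximum length of a chain of blocked slots with direction $\delta$, locks in the prefix of $e$ and rows in $[t_0,t]$. Put
\[
G(e,t)=t-t_0+1-F(e,t),\qquad F(e,t_0-1)=G(e,t_0-1)=0.
\]
Draw a \emph{label} $a$ uniformly from $\{1,\dots,T_r/2\}$, independently of all earlier labels. Let $\gamma(e)$ be the first row $t$ of the window with $G(e,t)=a$, and leave $\gamma(e)$ undefined if there is no such row. We say that the box \emph{fails at $e$} if $F(e,t)\ge T_r/2$ in the last row $t$.

\begin{lemma}\label{lem:spread}
The map $\gamma$ is a convoy that occupies no blocked slot. Given all earlier labels, it occupies any fixed slot with probability at most $2/T_r$. If the box does not fail at $e$, then $\gamma$ is defined on the whole prefix of $e$.
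\end{lemma}
\begin{proof}
A chain has at most one slot per row, so $F(e,t)-F(e,t-1)\in\{0,1\}$. If $(\delta,e,t)$ is blocked, it extends every chain counted by $F(e,t-1)$, and the difference is $1$. Hence $G(e,\cdot)$ grows in steps of $0$ or $1$, and it grows only at slots that are not blocked. The slot in row $\gamma(e)$ is one of these.

For locks $e'\preceq e$ of the zone we have $G(e',t)\ge G(e,t)$. So if $\gamma(e)$ is defined, then $\gamma(e')$ is defined and $\gamma(e')\le\gamma(e)$. The event $\gamma(e)=t$ requires $a=G(e,t)$, which has probability at most $2/T_r$. Finally, if the box does not fail at $e$, then $G(e,\cdot)$ ends above $T_r/2$, so it takes the value $a$.
\end{proof}

\begin{lemma}\label{lem:fail}
A box of level $r$ fails at a given lock with probability at most $2^{-T_r}$.
\end{lemma}
\begin{proof}
Put $T=T_r$ and $q=T/2$. Fix a chain of length $q$ in the box, with locks in the given prefix. Each of its slots can be blocked by at most one box of each level $r'\ge r$, namely the box that contains the opposite slot. Assign such a level to every slot of the chain, and consider the event that each slot is blocked by an earlier convoy of its assigned level. If two slots refer to the same box, this event is impossible by Lemma~\ref{lem:once}. Otherwise, reveal the labels in order. By Lemma~\ref{lem:spread}, the event has probability at most the product of the corresponding numbers $2/T_{r'}$. Summing over all assignments, the chain is blocked with probability at most
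\[
\Bigl(\sum_{r'\ge r}2/T_{r'}\Bigr)^q\le(4/T)^q.
\]
There are at most $2^T=4^q$ choices for the rows of the chain, and~\eqref{eq:count} bounds the choices for its locks. Since $4^r=2^{-16}T^2$ and $T\ge2^8$, the box fails with probability at most
\[
\Bigl(4\cdot\frac{\eu(4^r+q)}{q}\cdot\frac4T\Bigr)^q
\le\bigl(32\eu\,(2^{-16}+2^{-9})\bigr)^q\le4^{-q}=2^{-T}.\qedhere
\]
\end{proof}

\subsection{Algorithm}
Let $r_0$ be the smallest level with $T_{r_0}\ge\log_2(8mN)$. It exists, because $T^*\ge256\sqrt m$ and $\log_2(8mN)\le17+3.5\log_2m$. Algorithm~3 fixes an admissible $\sigma$ and constructs the convoys as above. If a box of level at least $r_0$ fails at some lock, it starts again with new labels. Otherwise, it completes the convoys to a timetable by Lemma~\ref{lem:complete}.

\begin{theorem}\label{thm:river}
Consider a river system with $m$ locks of unlimited capacity and lockage time at most $1$. Algorithm~3 computes in expected polynomial time a random timetable of period $O(m^{5/2})$. Every fixed vessel passing $\ell\ge1$ locks has expected waiting time $O(\sqrt\ell)$. For every output of the algorithm, every such vessel waits $O(\sqrt\ell+\log m)$.
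\end{theorem}
\begin{proof}
\emph{Time complexity.} There are polynomially many boxes, and $F$ is computed by dynamic programming. Each level has at most $2mN$ pairs of a box and a lock in its zone. By Lemma~\ref{lem:fail}, an attempt is rejected with probability at most $2mN\sum_{r\ge r_0}2^{-T_r}\le4mN\,2^{-T_{r_0}}\le1/2$.

\medskip\noindent
\emph{Correctness.} By Lemma~\ref{lem:spread}, no two occupied slots are opposite, so Lemma~\ref{lem:complete} applies. Fix a vessel, and let $r_1\le r^*$ be the smallest level with $4^{r_1}\ge\ell$. Its route consists of a downstream run followed by an upstream run, either of which may be empty. For a level $r\ge r_1$, the zones cut the route into at most four runs, each contained in a prefix.

Allow the vessel a waiting time of $8T_r$ per run, and let it begin each run only after using up the allowances of the earlier runs. Then its starting times do not depend on the labels, and neither do the windows given by Lemma~\ref{lem:ride}. The vessel keeps to this plan unless one of at most four fixed boxes fails at a fixed lock. Conditioning on the acceptance of the attempt at most doubles probabilities. So its waiting time $W$ satisfies
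\[
\Pr[W>32T_r]\le8\cdot2^{-T_r}\qquad\text{for } r_1\le r\le r^*,
\]
and this probability is zero if also $r\ge r_0$. Hence $W\le32T_{\max\{r_0,r_1\}}=O(\sqrt\ell+\log m)$ for every output, and
\[
\mathbb E[W]\le32T_{r_1}+\sum_{r\ge r_1}64T_r\cdot8\cdot2^{-T_r}=O(\sqrt\ell).\qedhere
\]
\end{proof}

Suppose that all lockage times are at least a positive constant. Then the expected travel time of each vessel is within a factor $1+O(1/\sqrt\ell)$ of its travel time under any schedule. On long routes, a timetable made without any knowledge of the traffic is thus asymptotically optimal.

\section{Bounding the waiting time from below}\label{sec:lower}
Opposing vessels cannot meet inside a chamber. If two vessels of each direction sail without waiting, their four meetings form a parallelogram in a space--time diagram. In Section~\ref{sec:four}, we construct a canal in which, for suitable side lengths, three feasible corners force the fourth corner into a chamber. Sections~\ref{sec:lowerunlimited} and~\ref{sec:lowerlimited} apply this to unlimited and to limited capacity.

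\subsection{Characterizing meetings}\label{sec:four}
For positive integers $n$ and $M$, put
\[
z_i=i+\frac{i(i-1)}{M}\qquad(i=0,1,2,\dots).
\]
The canal $K(n,M)$ is the interval $[0,Z]$ with $Z=z_n$, where positions are measured in sailing time. For $1\le i\le n$, lock $i$ has lockage time $1$ and occupies $(z_i-1,z_i)$. For $1\le i<n$, \emph{reach} $i$ is the interval $[z_i,z_{i+1}-1]$ between two locks. Its length is $2i/M$, which is less than $d=2n/M$.

For an upstream vessel, let $u$ be the time minus its position. For a downstream vessel, let $v$ be the time plus its position. These quantities are nondecreasing, and their increase is the waiting time incurred. We extend all voyages at full speed beyond the ends of the canal. Two opposing vessels \emph{meet} at the first moment at which their positions agree, and this position is $(v-u)/2$. If the upstream vessel enters the canal at time $\alpha$, the downstream vessel enters at time $\beta$, and each waits at most $w$, then their meeting point $y$ satisfies
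\begin{equation}\label{eq:meeting}
\Bigl|y-\frac{Z+\beta-\alpha}{2}\Bigr|\le\frac w2.
\end{equation}
A meeting point in $(0,Z)$ lies in a reach.

\begin{lemma}\label{lem:four}
Let $a,a'$ be upstream vessels and $b,b'$ downstream vessels. Suppose that the pairs $(a',b)$, $(a,b)$, $(a',b')$ and $(a,b')$ meet at the points $y_1,y_2,y_3,y_4\in(0,Z)$, respectively. Suppose that $y_1,y_2,y_3$ lie in the reaches $i,i+g,i+h$, where $g,h\ge1$ and $\varphi=2gh/M\le1$. Let $\omega$ be the sum, over the four vessels, of the waiting time between their two meetings. Then
\[
\omega\ge2\min\{\varphi,1-\varphi\}-4d.
\]
\end{lemma}
\begin{proof}
Write each meeting point as $(v-u)/2$. In $y_1-y_2-y_3+y_4$, every vessel appears once with each sign. Hence $|y_1-y_2-y_3+y_4|\le\omega/2$. On the other hand,
\[
z_{i+g}+z_{i+h}-z_i=z_{i+g+h}-\varphi.
\]
Consecutive numbers $z_j$ differ by at least $1$, so this point has distance at least $\min\{\varphi,1-\varphi\}$ from every $z_j$. Each meeting point exceeds the left end of its reach by an amount in $[0,d]$. Therefore $|y_1-y_2-y_3+y_4|\ge\min\{\varphi,1-\varphi\}-2d$.
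\end{proof}

In what follows, \emph{two opposing streams} are two streams with the same periodicity and offset that sail the whole canal in opposite directions. Their \emph{mean waiting time} is $\liminf_{J\to\infty}W_J$, where $W_J$ is the mean over the first $J$ vessels of both streams.

\subsection{Unlimited capacity}\label{sec:lowerunlimited}
Put $\Delta=\lceil10\sqrt m\rceil$ and consider the canal $K(m,\Delta^2)$. Here $d\le1/50$.

\begin{theorem}\label{thm:lower}
In $K(m,\Delta^2)$, two opposing streams whose periodicity is a divisor of $\Delta$ have mean waiting time at least $\sqrt m/110-1/4$ under every schedule, even with unlimited capacity.
\end{theorem}
\begin{proof}
By splitting the vessels according to their release times modulo $\Delta$, we may assume that the periodicity is $\Delta$. Let $a_1,\dots,a_J$ and $b_1,\dots,b_J$ be the first upstream and downstream vessels. Put $\rho=\lfloor Z/\Delta\rfloor-2$, so that $\rho>\sqrt m/11-3$. If $\rho<0$, the claimed bound is negative, so assume $\rho\ge0$.

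A \emph{cell} consists of four vessels $a_j,a_{j+1},b_k,b_{k+1}$ with $|j-k|\le\rho$. Call a vessel \emph{punctual} if it waits at most $\Delta/10$, and call a cell punctual if its four vessels are. By~\eqref{eq:meeting}, punctual vessels $a_j$ and $b_k$ meet within $\Delta/20$ of $(Z+(k-j)\Delta)/2$.

Consider a punctual cell, and use the notation of Lemma~\ref{lem:four} with $(a,a',b,b')=(a_j,a_{j+1},b_k,b_{k+1})$. Since $(\rho+1)\Delta\le Z-\Delta$, all four meeting points lie in $(0,Z)$. Both $y_2-y_1$ and $y_3-y_1$ lie in $[0.4\Delta,0.6\Delta]$. We have $g\le y_2-y_1\le g+(g+1)/50$, and likewise for $h$. As $\Delta\ge10$, it follows that $g,h\in[0.39\Delta,0.6\Delta]$, and hence $\varphi\in[1/4,3/4]$. So every punctual cell has
\[
\omega\ge\frac12-\frac4{50}>\frac25.
\]

A punctual vessel meets the punctual vessels of the other direction in the order of their indices. So the parts of its voyage between consecutive such meetings do not overlap, and each part is counted in at most two punctual cells. The sum of $\omega$ over all punctual cells is therefore at most $2\cdot2JW_J$.

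Suppose that $W_J\le\Delta/80$. Then at most $J/4$ vessels are not punctual, and each of them belongs to at most $2(2\rho+1)$ cells. There are $(2\rho+1)J-O(1)$ cells, where the error term depends only on $m$. So at least $(2\rho+1)J/2-O(1)$ cells are punctual, and
\[
W_J\ge\frac{2\rho+1}{20}-O(1/J)\ge\frac{\sqrt m}{110}-\frac14-O(1/J).
\]
If $W_J>\Delta/80\ge\sqrt m/8$, the last bound holds as well.
\end{proof}

\begin{corollary}
Over all networks with consistent routes and $m$ locks of unlimited capacity and lockage time at most $1$, the supremum of the price of periodicity is $\Theta(\sqrt m)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. By Theorem~\ref{thm:lower}, every timetable for $K(m,\Delta^2)$ makes some vessel wait $\Omega(\sqrt m)$. This vessel waits just as long when it is alone, whereas a schedule made for it lets it pass without waiting.
\end{proof}

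The error term in the proof of Theorem~\ref{thm:lower} does not depend on the schedule. Taking expectations, we see that under every random timetable some fixed vessel has expected waiting time $\Omega(\sqrt m)$. With $m=\ell$, this shows that the bound $O(\sqrt\ell)$ in Theorem~\ref{thm:river} is tight.

On the same canal, locks that never pause do much worse than those of Theorem~\ref{thm:canal}.

\begin{theorem}\label{thm:alternating}
Suppose that every lock of $K(m,\Delta^2)$ alternates without pause, with an arbitrary offset. Then two opposing streams have mean waiting time at least $0.98(m-1)$.
\end{theorem}
\begin{proof}
Modulo $2$, let lock $i$ start its upstream lockages at time $\alpha_i$ and its downstream lockages at time $\alpha_i+1$. Let $d_i\in(0,1/50)$ be the length of reach $i$. In this reach, an upstream vessel waits $\alpha_{i+1}-\alpha_i-1-d_i$ modulo $2$, and a downstream vessel waits $\alpha_i+1-\alpha_{i+1}-d_i$ modulo $2$. The sum of the two waiting times is nonnegative and congruent to $-2d_i$. It is therefore at least $2-2d_i>1.96$ in each of the $m-1$ reaches.
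\end{proof}

\subsection{Limited capacity}\label{sec:lowerlimited}
Suppose that a lockage carries at most one vessel. For two opposing streams of periodicity $\lambda$, such chambers hold the traffic of $\tau=\lambda$ time units. The next theorem thus shows that a linear term in Theorem~\ref{thm:capacity} cannot be avoided, however light the traffic is.

\begin{theorem}\label{thm:caplower}
Let $\lambda\ge2$ be an integer and let $m$ be a multiple of $25\lambda^2$. There is a canal with $m$ locks, each with lockage time $1$ and room for one vessel, in which two opposing streams of periodicity $\lambda$ have mean waiting time $\Omega(m/\lambda^5)$ under every schedule.
\end{theorem}
\begin{proof}
Put $n=25\lambda^2$ and $q=10\lambda=2\sqrt n$. Join $m/n$ copies of $K(n,4n^2)$ end to end, and call them \emph{sections}. In a section, $d=1/(2n)$, the reaches have total length less than $1/4$, and $Z<n+1/4$. A vessel \emph{enters} a section when it leaves the last lock of the previous section, or when it is released. The entry times of one direction are therefore at least $2$ apart. A vessel that waits $w$ in a section stays there during a closed time interval of length $Z+w$.

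Consider the first $J$ vessels of both streams. Two opposing vessels whose release times differ by at most $m$ are in the canal at the same time. As they visit the sections in opposite orders, their stays in some section intersect. So there are at least $2Jm/\lambda-O(1)$ pairs of opposing vessels with intersecting stays, where the error term does not depend on $J$.

We now bound the number of such pairs in one section by charging each pair to one of its vessels. Call a vessel \emph{fast} if its waiting time $w$ in this section is at most $1/(3n)$. Call two opposing vessels \emph{close} if their entry times differ by at most $Z-1$. There are three kinds of pairs.
\begin{itemize}
\item[(i)] A pair that is not close is charged to the vessel that enters first. The other vessel enters during an interval of length $1+w$, so a vessel receives at most $2+w$ of these charges.
\item[(ii)] A close pair that contains a vessel which is not fast is charged to such a vessel. It has at most $n$ close partners, and $n\le3n^2w$.
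\item[(iii)] Consider a close pair of fast vessels, with $a$ sailing upstream and $b$ downstream. We claim that one of them is among the last $q$ fast close partners of the other, in the order of entry. We charge the pair to that other vessel, so a vessel receives at most $q$ of these charges.
\end{itemize}
Suppose that the claim in (iii) is false. Then $a$ has a fast close partner $b'$ that enters at least $2q$ after $b$, and $b$ has a fast close partner $a'$ that enters at least $2q$ after $a$. The vessels $a'$ and $b'$ are close as well, since their signed difference of entry times lies between those of $(a,b')$ and $(a',b)$. By~\eqref{eq:meeting}, all four meetings lie inside the section, and $y_2-y_1$ and $y_3-y_1$ are at least $q-1/(3n)$. The reaches have total length less than $1/4$, so $q\le g,h\le n$ and $2/n\le\varphi\le1/2$. Lemma~\ref{lem:four} gives $\omega\ge2/n$. But four fast vessels wait at most $4/(3n)$ in total, which proves the claim.

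In each section, a vessel is thus charged at most $q+2+(3n^2+1)w$ times. Summing over all sections and vessels and dividing by $2J$, we obtain
\[
\frac m\lambda-O(1/J)\le\frac mn(q+2)+(3n^2+1)W_J\le\frac{m}{2\lambda}+(3n^2+1)W_J.
\]
Hence the mean waiting time is at least $m/(2\lambda(3n^2+1))=\Omega(m/\lambda^5)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For consistent routes and unlimited capacity, a periodic timetable for $m$ locks costs $\Theta(\sqrt m)$ lockage times per vessel in the worst case. Junctions and cycles do not make the worst case harder than a single canal, up to a constant factor. With periodic streams and finite chambers, the worst-case waiting time is $o(m)$ exactly when the number $\tau$ of time units of traffic that the chambers hold tends to infinity with $m$. Several questions remain.

On the practical side, our constants are large, and we have not tested the timetables on data. The bound $2\sqrt n+2$ for the aperiodic random timetable in Section~\ref{sec:alg1} suggests that much better constants are possible. Our model also leaves out random sailing times and loading times that depend on the vessels.

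On the theoretical side, the coefficient of the linear term lies between the orders $\tau^{-5}$ and $\tau^{-1}$, and we do not know its true order. Our convoys are irregularly spaced and repeat only after $O(m^{5/2})$ time units. It is open whether a period of $O(\sqrt m)$ always suffices for a waiting time of $O(\sqrt m)$. It is also open whether the term $\log m$ in Theorem~\ref{thm:river} can be removed.

\end{document}
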